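# Robust PCA with an unknown compression matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

In compressed robust PCA, an $n\times d$ matrix $L+S$, with $L$ of rank $r$ and $S$ sparse, is observed through $Y=(L+S)C$, where $C$ is $d\times m$. We ask what can be learned when $C$ is withheld. We study a noiseless Gaussian model with $n\asymp d$ and about $s$ randomly placed outliers per row, assuming $s\gg\log^2d$, $r+s\ll d/\log d$, $r\ll m$ and $s/m\to\beta<1$.

There is a sharp threshold at $n/d=1/(1-\beta)$. Below it, sufficiently large outliers hide the principal components completely. Above it, an exhaustive search recovers $S$ exactly, up to the order and scale of its columns. The principal components remain partly hidden: their optimal error, in the worst case over the outlier magnitude, is asymptotically $d/n$. For fixed rank and $m\ll d$, we also find the optimal error above the threshold as a function of that magnitude. The case $r=0$ shows that the parameter count gives the exact identifiability threshold for dictionary learning in this sparsity range.

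## 1 Introduction

Robust PCA splits a data matrix into a low-rank part $L^\star$ and a sparse part $S^\star$ whose entries may be arbitrarily large. Ha and Barber [1] showed that this is still possible after each row is compressed from dimension $d$ to dimension $m\gtrsim s\log(nd)$. From $Y\approx(L^\star+S^\star)C^\star$, their convex program estimates $S^\star$ and $P^\star=L^\star C^\star$. The principal components, meaning the column span of $L^\star$, can then be read from $P^\star$.

This procedure needs $C^\star$. But privacy is a standard reason to compress data [2], and the owner may then wish to keep $C^\star$ secret. Without outliers, secrecy costs the analyst nothing, since $L^\star C^\star$ and $L^\star$ have the same column span. **Can robust PCA also be done without the compression matrix?**

We answer this for the noiseless random model of Section 2, under the growth conditions (2) and with $r=o(m)$. Both parts of the answer change at
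$$n\approx d\cdot\frac{m}{m-s}.$$
With fewer rows, large outliers make every estimator of the principal components asymptotically no better than a random guess. With more rows, $Y$ discloses every column of $S^\star$ up to scale and order, and the worst-case error drops to $d/n$. For example, when $m=2s$, it jumps from $1$ to $1/2$ as $n$ passes $2d$. An analyst who knows $C^\star$ makes no error on either side.

These results concern information rather than computation. Our estimator is not efficient.

### 1.1 Related work

Robust PCA was analyzed in [3, 4], and compressed versions in [1, 5, 6]. In all of these, the measurement operator is known.

When $r=0$, our problem is dictionary learning. The general uniqueness theorems of [7, 8] use at least $\binom ds$ samples. For random supports, order $d\log d$ samples suffice for an invertible dictionary [9], and order $(d^2/m)\log(d^2/m)$ for an overcomplete one [10]. Replica calculations [11, 12], made for $s,m\asymp d$, predict the threshold $dm/(m-s)$ given by counting parameters. Theorem 1 proves this formula for sublinear sparsity. We know of no earlier proof.

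Sitharam, Tarifi and Wang [13] treated local uniqueness of a dictionary, with known support, as a rigidity problem governed by the same count. We share their viewpoint, but must also exclude distant solutions and other supports. Using tangent spaces for this purpose is an idea from global rigidity [14, 15] and tensor identifiability [16].

## 2 Problem and method

We observe
$$Y=(L^\star+S^\star)C^\star\in\mathbb R^{n\times m},\qquad L^\star=U^\star V^{\star\top},\tag{1}$$
with the following independent ingredients.

- The matrices $C^\star\in\mathbb R^{d\times m}$, $U^\star\in\mathbb R^{n\times r}$ and $V^\star\in\mathbb R^{d\times r}$ have i.i.d. centered Gaussian entries, with variances $1/m$, $1$ and $1/d$ respectively.
- The support $\Omega$ of $S^\star$ contains each position independently with probability $s/d$. The entries on $\Omega$ are i.i.d. $N(0,\tau^2)$.

Throughout, $m\le d$ and $d\to\infty$, with
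$$\frac nd\to\gamma\in(0,\infty),\qquad \frac{s}{m-r}\to\beta\in[0,1),\qquad \frac{s}{\log^2d}\to\infty,\qquad \frac{(r+s)\log d}{d}\to0.\tag{2}$$
Set $\gamma_*=1/(1-\beta)$ and $B^\star=C^{\star\top}V^\star$, so that $P^\star=U^\star B^{\star\top}$.

Knowing only $Y$, $d$ and $r$, we treat the compression matrix as a third variable:
$$(\hat P,\hat S,\hat C)\in\arg\min_{P,S,C}\big\{\|S\|_0:\ Y=P+SC,\ \operatorname{rank}(P)\le r\big\}.\tag{3}$$
For any $G\in\mathbb R^{d\times r}$, and any permutation matrix with nonzero weights $D$, the triple
$$P=P^\star-S^\star GB^{\star\top},\qquad S=S^\star D,\qquad C=D^{-1}(C^\star+GB^{\star\top})\tag{4}$$
is feasible and as sparse as the truth. We therefore do not use $\hat P$ directly. Writing $\Pi_M$ for the projection onto the column span of $M$, we estimate $\Pi^\star=\Pi_{L^\star}$ by
$$\hat\Pi=\Pi_{(I-\Pi_{\hat S})Y}.\tag{5}$$
If this does not have rank $r$, we use an arbitrary rank-$r$ projection.

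## 3 Theoretical results

### 3.1 Results for the sparse component

**Theorem 1.** *Assume (1) and (2), with $r\ge0$ and any $\tau>0$. With probability tending to one:*

*(a) If $\gamma>\gamma_*$, the solutions of (3) are exactly the triples (4).*

*(b) If $\gamma<\gamma_*$, then for each $j$, every vector close enough to the $j$th column of $S^\star$, and with the same support, is the $j$th column of a feasible $S$ with support $\Omega$.*

In case (b), therefore, even knowledge of $\Omega$ does not determine any column of $S^\star$ up to scale.

**Remark 1.** The proof only uses that the Gaussian variables have a joint density. The theorem also holds for the orthogonal compression model of [1], which differs from the Gaussian model by an invertible right multiplication.

For comparison, there is no threshold when $C^\star$ is known.

**Proposition 1.** *Assume (1) and (2), with any $\gamma>0$. If $C$ is fixed at $C^\star$ in (3), then $(P^\star,S^\star)$ is the unique solution with probability tending to one.*

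### 3.2 Results for the principal components

For $r\ge1$, we measure error by the average squared sine of the principal angles. The optimal risk is
$$\mathcal R(\tau)=\inf_{\hat\Pi}\ \mathbb E\Big[1-\frac1r\operatorname{tr}(\hat\Pi\Pi^\star)\Big].$$
The infimum is over rank-$r$ projections computed from $Y$ and the model parameters, including $\tau$.

**Theorem 2.** *Assume (1) and (2), with $1\le r=o(m)$. Then*
$$\sup_{\tau>0}\mathcal R(\tau)\ \longrightarrow\ \begin{cases}1,&\gamma<\gamma_*,\\ 1/\gamma,&\gamma>\gamma_*.\end{cases}$$
*In the second case, the estimator (5) has risk at most $1/\gamma+o(1)$, uniformly in $\tau$.*

**Remark 2.** In the range $m\gtrsim s\log(nd)$ of [1], we have $\beta=0$, and the limit is $\min\{1,1/\gamma\}$. For $\beta>0$, the limit jumps at the threshold from $1$ to $1-\beta$.

Above the threshold we can also describe outliers of a given size. For $\rho>0$, let $\kappa=\kappa(\gamma,\rho)$ be the positive root of
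$$\gamma\rho\kappa^2+(1+\rho-\gamma\rho)\kappa=1.\tag{6}$$

**Theorem 3.** *Assume (1) and (2), with $1\le r=o(m)$ and $\tau^2s/m\to\rho\in(0,\infty)$. Then*
$$\liminf\mathcal R(\tau)\ge1-\kappa.$$
*If also $\gamma>\gamma_*$, $r$ is fixed and $m=o(d)$, then $\mathcal R(\tau)\to1-\kappa$.*

## 4 Discussion

In this model, with $r=o(m)$, two things begin at the same sample size: robust estimation of the principal components, and disclosure of all the outliers. Past that point, withholding $C^\star$ hides only the order and scale of the columns of $S^\star$, yet it still costs the analyst a worst-case error of $d/n$.

We have not treated dense noise, efficient algorithms, $s\asymp d$, or $\gamma=\gamma_*$. For $1<\gamma<\gamma_*$, our proof does not quantify how large $\tau$ must be for the risk to approach one.

## A Proofs of theorems

| Notation | Definition |
|---|---|
| $k$ | $m-r$ |
| $J_i$, $I_j$ | $\{j:(i,j)\in\Omega\}$, $\{i:(i,j)\in\Omega\}$ |
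| $c_1,\dots,c_d$ | rows of a matrix $\bar C\in\mathbb R^{d\times k}$, called *atoms* |
| $E_i$ | $\operatorname{span}\{c_j:j\in J_i\}$ |
| $\nu(v)$ | number of rows $i$ with $v\in E_i$ |
| $\omega$ | $20(1+\gamma)(s^2/d+\log d)$ |

By (2), $\omega\log d=o(s)$. We take $d$ large throughout. "Generic" means Lebesgue almost every. We repeatedly use the fact that a matrix with polynomial entries has its maximal rank generically. In particular, any $k$ generic atoms are linearly independent.

### A.1 Proof of Theorem 1

**Background.** For $S$ supported in $\Omega$, $U\in\mathbb R^{n\times r}$ and $\bar C\in\mathbb R^{d\times k}$, define
$$\mathcal J(\Delta,X,H)=\Delta\bar C+SX+UH,$$
where $\Delta$ is supported in $\Omega$, $X\in\mathbb R^{d\times k}$ and $H\in\mathbb R^{r\times k}$.

Call $(X,H)$ a *flex* if row $i$ of $SX+UH$ lies in $E_i$ for every $i$. The *trivial* flexes are those with $H=0$ and each row $x_j$ of $X$ a multiple of $c_j$. If exactly $z$ atoms vanish, the trivial flexes have dimension $d-z$. Hence
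$$\operatorname{rank}\mathcal J\le\sum_i\dim E_i+d(k-1)+rk+z,\tag{7}$$
with equality if and only if all flexes are trivial.

The following lemmas are proved in Section B. Each holds with probability $1-O(d^{-3})$ over $\Omega$, for generic $(S,U,\bar C)$.

**Lemma 1.** *If $\gamma>\gamma_*$, every flex is trivial. For any $\gamma>0$, every flex with $X=0$ has $H=0$.*

**Lemma 2.** *We have $\dim E_i=|J_i|$, and $c_j\in E_i$ if and only if $j\in J_i$. Also $\omega<|I_j|<n$ for all $j$. If $v$ is not a multiple of an atom, then $\nu(v)\le\omega$.*

**Lemma 3.** *If $\gamma<\gamma_*$, then for every $j_0$, the map $\mathcal J$ is onto even when $H$ and column $j_0$ of $\Delta$ are set to zero.*

**Tangent spaces.** For $\theta=(S,C,U,B)$ with $S$ supported in $\Omega$, let $f_\Omega(\theta)=SC+UB^\top$. Since $C^\star$ has rank $m$, the true value of $\theta$ has a density given $\Omega$. It therefore suffices to consider generic $\theta$.

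The image of the differential of $f_\Omega$ is
$$T=\{\Delta C+S\dot C+\dot UB^\top+U\dot B^\top\}.$$
Let $Q_\perp\in\mathbb R^{m\times k}$ be an orthonormal basis for the orthogonal complement of the columns of $B$, and put $\bar C=CQ_\perp$. Then $TQ_\perp$ is the image of $\mathcal J$, and $\dim T=nr+\operatorname{rank}\mathcal J$. By (7),
$$\dim T\le|\Omega|+nr+d(k-1)+rk.\tag{8}$$
This bound holds for every support and for generic $\theta$. It therefore holds for all $\theta$.

Suppose $\gamma>\gamma_*$. By a union bound, we may assume that Lemma 1 holds for $\Omega$ and for each support obtained by deleting one row. Then equality holds in (8). Moreover,
$$e_iv^\top\in T\quad\Longrightarrow\quad Q_\perp^\top v\in E_i.\tag{9}$$
To see this, write $e_iv^\top Q_\perp=\mathcal J(\Delta,X,H)$. The rows other than $i$ show that $(X,H)$ is a flex with row $i$ deleted, so it is trivial. Row $i$ then gives (9).

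**Comparing two solutions.** We use a standard consequence of definable choice and cell decomposition [17, Chapters 6–7]. If a semialgebraic subset of $\mathbb R^p\times\mathbb R^{p'}$ projects onto a set of positive measure in $\mathbb R^p$, then it contains the graph of a $C^1$ map on a nonempty open set.

Fix a support $\Omega'$ with $|\Omega'|\le|\Omega|$. The pairs $(\theta,\theta')$ that satisfy $f_\Omega(\theta)=f_{\Omega'}(\theta')$, but are not related by (4), form a semialgebraic set. Suppose its projection onto $\theta$ has positive measure. Then we may choose $\theta'=(S',C',U',B')$ as a $C^1$ function of $\theta$ on an open set.

Differentiate the identity at a generic point of this open set. We obtain $T\subseteq T'$, where $T'$ is the image of the differential of $f_{\Omega'}$ at $\theta'$. Since $T$ attains (8) and $|\Omega'|\le|\Omega|$,
$$T=T'.$$

For each column $b'$ of $B'$ and each $i$, we have $e_ib'^\top\in T'$. By (9), $Q_\perp^\top b'$ lies in every $E_i$, so it is zero by Lemma 2. Thus $B'^\top Q_\perp=0$. Similarly, writing $c'_l$ for the rows of $\bar C'=C'Q_\perp$,
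$$c'_l\in E_i\quad\text{whenever }(i,l)\in\Omega'.\tag{10}$$

**Combining everything.** The space $T'Q_\perp$ is the image of the map $\mathcal J$ built from $(\Omega',S',U',\bar C')$. It equals $TQ_\perp$, which has dimension $|\Omega|+d(k-1)+rk$. Let $z$ count the zero vectors among the $c'_l$. Applying (7) to this map, and then (10), gives
$$\sum_{j=1}^d|I_j|=|\Omega|\le z+\sum_v\nu(v),$$
where $v$ ranges over the distinct lines spanned by the nonzero $c_l'$.

Regard $z$ as a sum of ones. The right side then has at most $d$ terms. By Lemma 2, the line through $c_j$ contributes $|I_j|$, and every other term is at most $\omega<\min_j|I_j|$. The inequality therefore forces all $d$ true lines to appear.

After permuting and rescaling, $\bar C'=\bar C$. Then (10) gives $\Omega'\subseteq\Omega$, and multiplying $f_\Omega(\theta)=f_{\Omega'}(\theta')$ by $Q_\perp$ gives $S\bar C=S'\bar C$. The atoms in each row are independent, so $S'=S$. Finally, $(C'-C)Q_\perp=0$ means that $C'=C+GB^\top$ for some $G$. This is the relation (4), a contradiction. There are finitely many $\Omega'$, so (a) follows.

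For (b), Lemma 3 shows that the differential of $f_\Omega$ is onto when any one column of $S$ is held fixed. By the implicit function theorem, the other variables can compensate for any small change in that column. ∎

### A.2 Proof of Proposition 1

Repeat the argument with a generic $C$ held fixed, so that $\dot C=0$ and $X=0$. The bound (8) becomes $\dim T\le|\Omega|+nr+rk$. The second assertion of Lemma 1 gives equality. Applied with one row deleted, it also gives (9).

As before, we obtain $T=T'$, $B'^\top Q_\perp=0$ and (10). Now $\bar C'=\bar C$ from the start. Hence $\Omega'\subseteq\Omega$ and $S'=S$, which also determines $P$. ∎

### A.3 Proof of Theorem 2

We drop the stars on $U,V,B,S,C$.

**Above the threshold.** On the event of Theorem 1(a), we have $\Pi_{\hat S}=\Pi_S$ and $(I-\Pi_S)Y=(I-\Pi_S)UB^\top$. This matrix has rank $r$ almost surely, because $n-d\ge r$. For $u$ in the column span of $U$, it follows that $\hat\Pi u=(I-\Pi_S)u$.

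The loss is therefore $\operatorname{tr}(\Pi_S\Pi^\star)/r$. Since $\mathbb E[\Pi^\star\mid S]=(r/n)I$, this has mean at most $d/n$. Up to a null set, the event depends only on $\Omega$, so the bound is uniform in $\tau$.

For the matching lower bound, apply the first part of Theorem 3 and let $\rho\to\infty$. By (6), $\kappa\to1-1/\gamma$.

**Below the threshold.** Since $r=o(m)$, we have $s/m\to\beta$. Apply Lemma 3 with rank zero and $k=m$, and fix a support $\Omega$ for which it holds. The map $(S,C)\mapsto SC$ is then a submersion almost everywhere, so it sends laws with densities to laws with densities.

The pair $(C,B)$ has a joint density. Hence, given $B$, the matrix $Z=SC/\tau$ has a density on $\mathbb R^{n\times m}$. This density does not depend on $\tau$, and $(B,Z)$ is independent of $U$. We observe
$$Y/\tau=Z+UB^\top/\tau.$$
Translation is continuous in $L^1$. By dominated convergence, as $\tau\to\infty$ with the dimensions fixed, $(U,Y/\tau)$ converges to $(U,Z)$ in total variation.

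Any estimator independent of $U$ has risk $1-r/n$. Therefore
$$\sup_\tau\mathcal R(\tau)\ge(1-O(d^{-3}))(1-r/n)\to1.\qquad∎$$

### A.4 Proof of Theorem 3

**Background.** Put $K=(I+SS^\top/m)^{-1}$. The entries of $\sqrt{d/s}\,S/\tau$ are independent with mean zero and variance one. Their second moment above the level $\eta\sqrt d$ tends to zero for each $\eta>0$, because $s\to\infty$.

Under this Lindeberg condition, the spectral distribution of $SS^\top/(s\tau^2)$ converges to the Marchenko–Pastur law $\mu_\gamma$ [18, Theorem 3.10]. Its Stieltjes transform $g$ satisfies $\gamma\zeta g(\zeta)^2+(\zeta+\gamma-1)g(\zeta)+1=0$. Taking $\zeta=-1/\rho$ gives, in probability,
$$\frac1n\operatorname{tr}K\to\int\frac{d\mu_\gamma(x)}{1+\rho x}=\kappa.\tag{11}$$

Take a singular value decomposition $B=Q\Lambda R^\top$. Given $V$, the rows of $B$ are i.i.d. $N(0,V^\top V/m)$. Since $r=o(m)$, it follows that $\|\Lambda-I\|\to0$ in probability.

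Replace $U$ by $UR$. This preserves its law, its column span and its independence from $(S,V,C)$. Let $V_\perp$ be an orthonormal basis for the complement of the columns of $V$, and set $\Gamma=V_\perp^\top C$. Then
$$YQ=U\Lambda+S\Pi_VCQ+SV_\perp\Gamma Q,\qquad CQ_\perp=V_\perp\Gamma Q_\perp.\tag{12}$$
Given $(V,\Pi_VC)$, the matrices $\Gamma Q$ and $\Gamma Q_\perp$ are independent, with i.i.d. $N(0,1/m)$ entries.

**Lower bound.** Reveal $S$, $V$, $\Pi_VC$ and $\Gamma Q_\perp$ to the estimator. These determine $YQ_\perp$. By (12), what remains is an observation of each column $u_l$ of $U$ in independent Gaussian noise with covariance
$$\Sigma_l=\frac{S(I-\Pi_V)S^\top}{m\Lambda_{ll}^2}.$$
The posterior covariance of $u_l$ is at most $I$, and its posterior mean has covariance $(I+\Sigma_l)^{-1}$. Every rank-$r$ estimator therefore satisfies
$$\mathbb E\|\hat\Pi U\|_F^2\le\sum_{l=1}^r\mathbb E\operatorname{tr}(I+\Sigma_l)^{-1}+r^2=nr(\kappa+o(1)).$$
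The last step uses (11), $\|\Lambda-I\|\to0$, and the fact that the rank-$r$ correction changes each trace by at most $r$.

Finally, $\operatorname{tr}(\hat\Pi\Pi^\star)\le\min\{r,\ \|\hat\Pi U\|_F^2/\sigma_{\min}(U)^2\}$, and $\sigma_{\min}(U)^2/n\to1$ in probability. This proves the lower bound.

**Upper bound.** Take a solution of (3). By Theorem 1(a), $\hat P$ has the form $(U-SG)B^\top$, up to the rotation $R$. The column spans of $U$ and $S$ meet only at zero, so the row span of $\hat P$ is the column span of $B$. We thus know $Q$ and $Q_\perp$ up to rotations, which do not affect what follows.

Rescale the solution so that the rows of $\hat CQ_\perp$ have unit length. Our estimate is the column span of
$$\hat U=\hat KYQ,\qquad \hat K=(I+\hat S\hat S^\top/m)^{-1}.$$

By (12), given $V$, row $j$ of $CQ_\perp$ has law $N\big(0,(1-(\Pi_V)_{jj})I_k/m\big)$. We have $\max_j(\Pi_V)_{jj}=o_P(1)$ and $k\gg\log d$, so all these rows have length $1+o_P(1)$, uniformly. Hence $\hat S\hat S^\top$ lies between $(1\pm o_P(1))SS^\top$ in the semidefinite order, and $\|\hat K-K\|=o_P(1)$.

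Let $\Gamma'\in\mathbb R^{d\times r}$ be independent of everything else, with i.i.d. $N(0,1/m)$ entries. Then $V_\perp\Gamma Q+\Pi_V\Gamma'$ has the same law as $\Gamma'$ and is independent of $(U,S)$. Put
$$W=U+S(V_\perp\Gamma Q+\Pi_V\Gamma'),\qquad\text{so that}\qquad YQ-W=U(\Lambda-I)+S\Pi_V(CQ-\Gamma').$$
The factor $\Pi_V(CQ-\Gamma')$ is independent of $S$ and has Frobenius norm $O_P(1)$. Also $\mathbb E[S^\top S]=O(m)\,I$, and $m=o(n)$. So $\|YQ-W\|_F=o_P(\sqrt n)$. Since $\|W\|_F=O_P(\sqrt n)$, we obtain
$$\|\hat U-KW\|_F=o_P(\sqrt n).$$

Given $S$, the $r$ pairs of corresponding columns of $KW$ and $U$ are independent and Gaussian. Their covariances are $K$ and $I$, and their cross-covariance is $K$. Since $\|K\|\le1$, Chebyshev's inequality and (11) give
$$\hat U^\top\hat U/n\to\kappa I,\qquad \hat U^\top U/n\to\kappa I,\qquad U^\top U/n\to I.$$
Hence $\operatorname{tr}(\Pi_{\hat U}\Pi^\star)/r\to\kappa$ in probability. The loss is bounded, so the risk tends to $1-\kappa$. ∎

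## B Proofs of lemmas

To prove a generic rank statement, it is enough to find one good choice of the parameters. We will choose $S$ so that $\mathcal J$ splits into blocks with a bounded number of rows. The rows of one block share few atoms, so their subspaces $E_i$ can be positioned almost freely.

### B.1 Block lemmas

Call $\Omega$ *typical* if, uniformly over $i\ne i'$ and $j\ne j'$,
$$|J_i|=(1+o(1))s,\qquad |I_j|=(1+o(1))\gamma s,\qquad |J_i\cap J_{i'}|\le\omega,\qquad |I_j\cap I_{j'}|\le\omega.$$
By Chernoff bounds, this has probability $1-O(d^{-3})$. For the last two conditions, we use that a binomial variable exceeds $x$ with probability at most $2^{-x}$ when $x$ is at least six times its mean.

**Lemma 4.** *For integers $a\ge b\ge1$, there is a matrix $A\in\mathbb R^{a\times b}$, whose support is a forest when viewed as a bipartite graph, with the following property. For every $\ell$, there are subspaces $F_1,\dots,F_a\subseteq\mathbb R^\ell$ with*
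$$(a-b)\lfloor\ell/a\rfloor\le\dim F_i\le(a-b)\lceil\ell/a\rceil,$$
*such that every $a\times\ell$ matrix is uniquely of the form $AX+Z$, with row $i$ of $Z$ in $F_i$.*

*Proof.* For $u=1,\dots,ab$, join row $\lceil u/b\rceil$ to column $\lceil u/a\rceil$. Both indices are nondecreasing in $u$, so each new edge has a new endpoint. The graph is therefore a forest.

Fix a residue $t$ modulo $a$. The positions $u\equiv t$ match the $b$ columns to a set $R_t$ of $b$ distinct rows. Each row belongs to exactly $b$ of the $a$ sets $R_t$. Choose $A$ generically on the forest, so that every $b\times b$ submatrix $A_{R_t}$ is invertible.

Assign residues cyclically to the $\ell$ coordinates. Let $F_i$ be spanned by the coordinates whose residue $t$ satisfies $i\notin R_t$. In a coordinate with residue $t$, the rows in $R_t$ determine the corresponding column of $X$. The other rows then determine that of $Z$. ∎

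**Lemma 5.** *Fix $a\ge b$, and take $A$ from Lemma 4. Let $\Omega$ be typical and $\bar C$ generic. For any distinct rows $i_1,\dots,i_a$, let $O$ be the set of columns belonging to at least two of the sets $J_{i_t}$, so that $|O|\le a^2\omega$.*

*(i) Suppose $a=b$ or $1-b/a<\beta$. For any $j_0$, every $a\times k$ matrix equals $AX+\Delta\bar C$ for some $X$ and some $\Delta$ whose row $t$ is supported in $J_{i_t}\setminus\{j_0\}$.*

*(ii) Suppose $1-b/a>\beta$. If row $t$ of $AX$ lies in $E_{i_t}$ for every $t$, then all rows of $X$ lie in $\operatorname{span}\{c_j:j\in O\}$.*

*Proof.* The sets $J_{i_t}\setminus O$ are disjoint, and each has size $(1+o(1))s$.

For (i), use Lemma 4 with $\ell=k$. Each set $J_{i_t}\setminus(O\cup\{j_0\})$ has at least $\dim F_t$ elements, so its atoms can be chosen to span $F_t$. The map is onto for this choice, and hence for generic $\bar C$.

For (ii), fix the atoms in $O$ and work modulo their span, in dimension $\ell=(1-o(1))k$. Now $|J_{i_t}\setminus O|\le\dim F_t$, so these atoms can be chosen linearly independent in $F_t$. Let row $t$ of $\Delta$ be supported in $J_{i_t}\setminus O$. By Lemma 4, the map $(X,\Delta)\mapsto AX+\Delta\bar C$ is injective on the quotient for this choice, and hence generically. The hypothesis of (ii) supplies an element of its kernel, so $X$ vanishes in the quotient. ∎

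**Lemma 6.** *Fix $A$ as in Lemma 4, and fix sets of $aN$ rows and $bN$ columns, with $N\asymp d$. With probability $1-O(d^{-3})$, they can be partitioned into $N$ blocks of $a$ rows and $b$ columns, each carrying a copy of the support of $A$ inside $\Omega$.*

*Proof.* Split the rows into $a$ groups and the columns into $b$ groups, all of size $N$. If a row group and a column group have no perfect matching in $\Omega$, Hall's theorem gives an empty $u\times(N+1-u)$ rectangle. This has probability at most
$$2\sum_{u\ge1}\big(N^2e^{-sN/(2d)}\big)^u=O(d^{-3}).$$
Choose a perfect matching for each edge of the forest. Since the forest has no cycles, each group can be labeled $1,\dots,N$ so that these matchings preserve labels. The labels define the blocks. ∎

### B.2 Proof of Lemma 2 (recognizing atoms)

Take $\Omega$ typical. Then $\omega<|I_j|<n$ and $|J_i|<k$, and any $k$ atoms are independent. This gives all but the last assertion.

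Fix an integer $q$ with $1-1/q>\beta$. Lemma 5(ii), with $(a,b)=(q,1)$, shows that a vector $v$ lying in $q$ of the spaces $E_i$ is a combination of at most $q^2\omega$ atoms. Let $O_v$ index its nonzero coefficients. Since $|O_v|+|J_i|\le k$,
$$v\in E_i\quad\Longleftrightarrow\quad O_v\subseteq J_i.\tag{13}$$
If $v$ is not a multiple of an atom, then $|O_v|\ge2$, and typicality gives $\nu(v)\le\omega$. If instead $v$ lies in fewer than $q$ spaces, the bound holds because $q\le\omega$. ∎

### B.3 Proof of Lemma 3 (surjectivity)

If $\beta=0$, then $\gamma<1$, and we take $a=b=1$. Otherwise choose $a,b$ with $\max\{1,\gamma\}<a/b<\gamma_*$. In both cases Lemma 5(i) applies.

Surjectivity is preserved by deleting rows. After appending fewer than $a$ random rows, we may therefore assume $n=aN$. Then $bN\le d$, and Lemma 6 gives blocks covering all the rows.

Set $S$ equal to $A$ on each block and zero elsewhere. Different blocks use different rows of $X$ and of $\Delta$. By Lemma 5(i), all the block maps are onto for generic $\bar C$. So the restricted map $\mathcal J$ is onto for this $S$, and hence for generic $(S,\bar C)$. ∎

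### B.4 Proof of Lemma 1 (rigidity)

Take $\Omega$ typical and $\bar C$ generic. By (7), it suffices to find one pair $(S,U)$ whose flexes are all trivial.

Choose $a,b$ with $\gamma_*<a/b<\gamma$. A nontrivial flex remains one if we append columns to $\Omega$ and zero rows to $X$. After appending fewer than $b$ random columns, we may therefore assume $d=bN$. We define $(S,U)$ on three groups of rows, and let $(X,H)$ be any flex.

**Making $X$ sparse in the atoms.** On the first $aN$ rows, set $U=0$ and place copies of $A$ on the blocks from Lemma 6. Let $O_j$ be the set $O$ of the block containing column $j$. Lemma 5(ii) gives
$$x_j=\sum_{l\in O_j}\xi_{jl}c_l,\qquad |O_j|\le a^2\omega.\tag{14}$$
Set $\xi_{jl}=0$ for $l\notin O_j$, and let $N_l=\{j:l\in O_j\}$. These sets depend only on the first $aN$ rows of $\Omega$. They satisfy $|N_l|\le b|I_l|=O(s)$.

**Removing $H$.** Next take $r$ groups of $\lceil\log d\rceil$ rows, which is $o(d)$ rows in total. On group $l$, set $S=0$ and let each row of $U$ be $e_l$. Then row $l$ of $H$ lies in $E_i$ for every $i$ in that group.

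Except with probability $rd(s/d)^{\log d}=O(d^{-3})$, no group has a column common to all its rows. By (13), $H=0$. This step alone works for any $\gamma>0$, and it proves the second assertion of the lemma.

**Removing the off-diagonal coefficients.** At least $\delta d$ rows remain, for some constant $\delta\in(0,1)$. Let $t=12\delta^{-1}\log d$. In these rows, mark each element of $\Omega$ independently with probability $t/s$. Set $U=0$, and let $S$ be the indicator of the marks. With probability $1-O(d^{-3})$, no row has more than $6t$ marks.

For such a row $i$, the flex condition says that the sum of the marked $x_j$ lies in $E_i$. By (14), this relation involves at most
$$6ta^2\omega+|J_i|=(1+o(1))s\le k$$
atoms. These atoms are independent, so
$$\sum_{j\text{ marked in row }i}\xi_{jl}=0\qquad\text{for every }l\notin J_i.\tag{15}$$

Fix $j\ne l$. Call row $i$ a *witness* if $l\notin J_i$, $j$ is marked, and no other element of $N_l$ is marked. Given the earlier rows, the remaining rows are witnesses independently, each with probability at least
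$$\frac td\Big(1-\frac sd\Big)\Big(1-\frac td\Big)^{|N_l|}\ge\frac{t}{2d},$$
because $st=o(d)$. So the pair $(j,l)$ lacks a witness with probability at most $e^{-\delta t/2}=d^{-6}$.

With probability $1-O(d^{-4})$, every pair has a witness. Then (15) gives $\xi_{jl}=0$ for all $j\ne l$, so each $x_j$ is a multiple of $c_j$. The flex is trivial. ∎
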